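# When Generative Priors Break the Logarithmic Barrier in Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian measurement error, a general latent distribution can be recovered only at a logarithmic rate. Generative models impose strong structure on that distribution, but it has been unclear whether the structure removes this barrier. We study laws produced by uniformly analytic generators and find a dichotomy in Wasserstein risk. Analyticity alone does not help. With a Gaussian base distribution the minimax risk is of exact order $(\log N)^{-1/2}$, the rate for unstructured laws, even for one latent variable and small tanh networks. It remains logarithmic for a uniform base in two or more variables. If the generator is also bi-Lipschitz, the minimax risk falls to $\exp(-\Theta(\sqrt{\log N}))$ for a Gaussian base and $N^{-\Theta(1/\log\log N)}$ for a uniform base on a torus. Under ordinary-smooth noise it becomes nearly parametric. These rates hold for singular laws with unknown support and are attained by convolutional maximum mean discrepancy (convMMD) estimators, one of them uniformly in the ambient dimension.

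## 1 Introduction

Instruments record noisy versions of the objects that scientists study. In the additive model $\widetilde X=X+U$, deconvolution asks for the law of $X$ given $N$ copies of $\widetilde X$. For Gaussian $U$ the classical answer is discouraging. Densities of finite smoothness are recovered at logarithmic rates [1, 2], the Wasserstein rate is $(\log N)^{-1/2}$ [3], and estimating a low-dimensional support is logarithmically slow as well [4].

Practitioners nevertheless fit generative models $X=G(Z)$ to corrupted data [5, 6]. Vashistha, Sarkar and Farahi [7] do so with the convMMD loss of [8]. They report good recovery of a spiral by normalizing flows in up to fifteen dimensions, and they denoise images with GANs. Their deconvolution rates require a Sobolev density, however, so they exclude such singular laws. The rates are also logarithmic under Gaussian noise, and they apply to neural models only conditionally on an approximation bound for pushforward densities. This leaves a basic question open: *does a generative prior make deconvolution easier, and which property of the generator is responsible?*

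We answer it for analytic generators, which include spectrally normalized tanh networks of any width. The minimax $W_1$ risks under Gaussian noise are as follows.

| Base distribution | Analytic generators | Analytic and bi-Lipschitz generators |
|---|---|---|
| Gaussian on $\mathbb R^\ell$ | $\asymp(\log N)^{-1/2}$ | $\exp(-\Theta(\sqrt{\log N}))$ |
| Uniform on $\mathbb T^\ell$ | $(\log N)^{-\Theta(1)}$ for $\ell\ge2$ | $N^{-\Theta(1/\log\log N)}$ |

In the first row, accuracy $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-2}))$ observations for a general generator and $\exp(\Theta(\log^2(1/\varepsilon)))$ for a well-conditioned flow. Both classes have polylogarithmic metric entropy in fixed dimension, so their size does not explain the gap.

Faster-than-logarithmic rates are known for analytic *densities* [9], whose characteristic functions decay exponentially. A law on a curve or surface has no such decay. For noiseless data and finite smoothness, Stéphanovitch, Aamari and Levrard [10] prove an interpolation inequality between measures on manifolds, which is the closest relative of our Theorem 3.1. Chae et al. [11] obtain polynomial rates for generative models when the noise level vanishes with $N$, whereas ours is fixed. Our lower bounds start from classical examples of moment indeterminacy due to Stieltjes [12] and Berg [13]. The difficulty is to reproduce that effect with uniformly analytic generators, whose laws are all determined by their moments.

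## 2 Method

### 2.1 Problem Setup: Deconvolution with a Generator

We observe $N$ independent draws from $p*m$ on $\mathbb R^d$, where the noise law $m$ is known. The latent law is a pushforward $p=G_\#p_z$ of one of two base distributions.

- **Case A:** $p_z$ is standard Gaussian on $\mathbb R^\ell$.
- **Case B:** $p_z$ is uniform on $\mathbb T^\ell=\mathbb R^\ell/2\pi\mathbb Z^\ell$.

Fix $\rho>0$ and $L\ge1$. The class $\mathcal G$ consists of the laws for which $G$ extends holomorphically to the tube $\mathcal T_\rho=\{z\in\mathbb C^\ell:\|\operatorname{Im}z\|<\rho\}$, with
$$\|G(0)\|\le L,\qquad \sup_{\mathcal T_\rho}\|\nabla G\|_{\rm op}\le L .$$
The subclass $\mathcal F$ of *flows* also requires
$$\|G(z)-G(z')\|\ge \operatorname{dist}(z,z')/L\quad\text{for real }z,z'. \tag{1}$$
We allow $\ell<d$, in which case $p$ is singular. The minimax risk over a class $\mathcal P$ is
$$\mathfrak R_N(\mathcal P)=\inf_{\widehat q}\sup_{p\in\mathcal P}\mathbb E\,W_1(\widehat q,p).$$

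### 2.2 convMMD Estimation over Generative Sieves

Write $\phi_P$ for the characteristic function of $P$ and $\phi_k$ for the spectral density of a kernel $k$. We use either of the discrepancies
$$\mathcal D^2(P,Q)=\int_{\mathbb R^d}|\phi_P-\phi_Q|^2\phi_k,\qquad 
\mathcal D^2(P,Q)=\sup_{\|v\|=1}\int_{\mathbb R}|\phi_P(sv)-\phi_Q(sv)|^2\phi_k(s)\,ds .$$
The first is the squared MMD used in [7]. The second is its *max-sliced* version, in which a linear feature is chosen adversarially. Both can be evaluated by simulation.

Let $P_N$ be the empirical law of the data and $\mathcal Q_N\subset\mathcal P$ a sieve. The estimator $\widehat q_N$ is any measurable minimizer, up to tolerance $N^{-1/2}$, of $\mathcal D(P_N,q*m)$ over $q\in\mathcal Q_N$. The kernel does not change with $N$.

## 3 Theoretical Guarantees

Assumptions and conventions on constants are in Appendix A, and proofs are in Appendix B. Define
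$$\delta_\Omega(p,q)=\sup_{\|t\|\le\Omega}|\phi_p(t)-\phi_q(t)| .$$

**Theorem 3.1 (Low frequencies determine a flow).** *There are $c,C>0$ depending only on $(\ell,\rho,L)$ such that, in every dimension $d$, for all $p,q\in\mathcal F$ and $\Omega\ge1$,*
$$W_1(p,q)\le C\,\Omega^{2\ell+1}\delta_\Omega(p,q)+Ce^{-c\Omega}.$$

**Remark 3.2.** Neither $\phi_p$ nor $\phi_q$ need decay. Even so, ignoring the frequencies above $\Omega$ costs only $e^{-c\Omega}$, as it would for analytic densities.

Let $w(\Omega)=\inf_{\|t\|\le\Omega}|\phi_m(t)|^2\phi_k(t)$, reading $\phi_k(\|t\|)$ in the max-sliced case.

**Corollary 3.3 (Finite-sample bound for any noise).** *Under Assumptions A.1–A.3 with $\mathcal P=\mathcal F$, for every $a\in(0,1)$ and $\Omega\ge1$,*
$$\sup_{p\in\mathcal F}\mathbb E\,W_1(\widehat q_N,p)\le C_a\,\Omega^{2\ell+1}\Big(\frac{d}{N\,w(\Omega)}\Big)^{a/2}+Ce^{-c\Omega}.$$
*In particular, suppose the noise and kernel are ordinary smooth, in the sense that $w(\Omega)\ge c\,\Omega^{-b}$ for some $b$. Then for $N\ge d^2$ the risk is at most $C_\eta(d/N)^{1/2-\eta}$ for every $\eta>0$.*

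### 3.1 Minimax Guarantees under Gaussian Noise

In this subsection Assumptions A.1–A.4 hold, $L\ge L_0(\ell,\rho)$, and $N$ exceeds a constant.

**Theorem 3.4 (Flows break the barrier).** *Let $N\ge d^2$.*

***Case A*** *($d\ge\ell$):*
$$e^{-C\sqrt{\log N}}\le\mathfrak R_N(\mathcal F)\le e^{-c\sqrt{\log N}} .$$

***Case B*** *($d\ge2\ell$):*
$$N^{-C/\log\log N}\le\mathfrak R_N(\mathcal F)\le N^{-c/\log\log N}.$$

*The constants do not depend on $d$. Max-sliced convMMD attains the upper bounds, and ordinary convMMD attains these rates for each fixed $d$.*

**Theorem 3.5 (Analytic generators do not).** *Let $d\ge1$.*

***Case A*** *($\ell\ge1$):*
$$c\,(\log N)^{-1/2}\le\mathfrak R_N(\mathcal G)\le C_d\,(\log N)^{-1/2}.$$

***Case B*** *($\ell\ge2$):*
$$(\log N)^{-C}\le\mathfrak R_N(\mathcal G)\le C_d\,\frac{\log\log N}{\log N}.$$

*Both versions of convMMD attain the upper bounds.*

**Remark 3.6.** When $d\ge\ell$, the hard generators in Case A can be taken injective, with condition number $O(\sqrt{\log N})$. Invertibility without conditioning is therefore not enough. Case B shows that the obstruction does not require an unbounded base. Its lower bound also holds for a uniform base on a cube, since periodic generators are a special case.

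### 3.2 Model Classes Covered by the Theory

**Neural generators.** With a Gaussian base, tanh networks of fixed depth, bounded spectral norms and bounded $\|G(0)\|$ belong to $\mathcal G$, with $\rho$ and $L$ independent of the widths. Small networks already exhibit the barrier.

**Corollary 3.7 (Small networks).** *The lower bound in Case A of Theorem 3.5 holds over the laws in $\mathcal G$ generated by tanh networks with one hidden layer of $O(\log^2N)$ units.*

**Normalizing flows.** Residual flows of fixed depth with uniformly contractive tanh blocks belong to $\mathcal F$, also when combined with zero padding. Our sieve condition needs only approximation of the generator within the class, because $W_1(G_\#p_z,G'_\#p_z)\le\mathbb E\|G(Z)-G'(Z)\|$. No approximation of a density is involved. Appendix C verifies the claims about networks.

## 4 Conclusion

Low latent dimension and extreme smoothness do not by themselves overcome the logarithmic rate of Gaussian deconvolution. Adding a bound on the conditioning of the generator reduces the sample complexity from exponential to quasi-polynomial. Fixed-kernel convMMD realizes this gain without a frequency cutoff.

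**Limitations.** We do not identify the constants in the exponents of Theorem 3.4 or the power of $\log N$ in Case B of Theorem 3.5. General generators on the circle $\mathbb T^1$, and flows on a base with boundary, remain open. The estimators are near-global minimizers over a class with given $(\ell,\rho,L)$, and their computational cost is not addressed.

## Appendix A. Assumptions

**Notation.** Positive constants $c,C$ may change from line to line. They depend on $\ell,\rho,L,\sigma$ and the constants in the hypotheses. They depend on $d$ only when written $C_d$ or when the ordinary MMD is used. The $\mathcal N(0,\sigma^2I)$ density is $\varphi_\sigma$, and $\Phi$ is the standard normal distribution function.

**Assumption A.1 (Noise).** $U\sim m$ is independent of $X$, and $\mathbb E\|U\|^2\le\sigma^2d$.

**Assumption A.2 (Kernel).** $\phi_k$ is an even probability density with finite second moment.

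**Assumption A.3 (Sieve).** $\mathcal Q_N\subset\mathcal P$, and $\inf_{q\in\mathcal Q_N}W_1(p,q)\le N^{-1/2}$ for all $p\in\mathcal P$. The choice $\mathcal Q_N=\mathcal P$ is allowed.

**Assumption A.4 (Gaussian regime).** $m=\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, and $\phi_k(t)\ge ce^{-C\|t\|^2}$.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

The idea is that each law is locally an analytic graph carrying an analytic density, and nearly band-limited test functions can read off both. We use the sinc–Gauss kernel of sampling theory [14],
$$K(s)=\prod_{j=1}^\ell\frac{\sin\omega s_j}{\pi s_j}\,e^{-\omega s_j^2}.$$

**Lemma B.1.** *If $r\le1/2$ and $f$ is holomorphic near the closed polydisc of radius $r$, with $|f|\le M$ on it, then*
$$\Big|\int_{[-r,r]^\ell}Kf-f(0)\Big|\le2^\ell Me^{-\omega r^2}.$$

*Proof.* For $\ell=1$, move the path to the lower semicircle and split the sine into two exponentials. Move the term containing $e^{i\omega s}$ to the upper semicircle, which produces the residue $f(0)$. On the respective semicircles, with $s=x+iy$,
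$$|e^{\pm i\omega s-\omega s^2}|=e^{-\omega(|y|-y^2+x^2)}\le e^{-\omega r^2}.$$
So the integral equals $f(0)$ plus the integral of $f$ against a measure of total variation at most $e^{-\omega r^2}$ on the circle. Take the $\ell$-fold product. ∎

Write the two laws as $p_i=(G_i)_\#p_z$, $i=1,2$, with supports $\mathcal M_i$. Since $W_1(p_1,p_2)\le C$, we may assume that $\Omega$ is large. Put $\varepsilon=\Omega^\ell\delta_\Omega(p_1,p_2)+e^{-c\Omega}$. Steps 1–4 take place around an arbitrary point of $\mathbb R^d$, which we translate to the origin.

**Step 1: common coordinates.** Let $z_i$ minimize $\|G_i\|$ over real points. By (1),
$$\operatorname{dist}(z,z_i)\le L\|G_i(z)-G_i(z_i)\|\le2L\|G_i(z)\|. \tag{2}$$
By the singular value decomposition, there are orthonormal frames $E_i\in\mathbb R^{d\times\ell}$ for the ranges of $\nabla G_i(z_i)$ such that $E_1^\top E_2$ is diagonal and nonnegative. Set $A=(E_1+E_2)^\top/2$. Then $\|A\|_{\rm op}\le1$ and $AE_i\succeq I/2$. Hence the singular values of $A\nabla G_i(z_i)$ are at least $1/(2L)$.

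Let $r_1=\min\{\rho/(8L^2),1/(2L)\}$. By the Schwarz lemma, $\|\nabla G_i(z)-\nabla G_i(z_i)\|_{\rm op}\le1/(4L)$ on the complex ball $\|z-z_i\|<r_1$. Thus $AG_i$ is injective there. It has a holomorphic inverse $\zeta_i$ on the ball of radius $r_1/(4L)$ about $AG_i(z_i)$, real at real points, with $\|\nabla\zeta_i\|_{\rm op}\le4L$.

Put $r=r_1/(4L(\sqrt\ell+3))$. If $\|G_i(z_i)\|<r$, define
$$\psi_i=G_i\circ\zeta_i,\qquad a_i=\pm(p_z\circ\zeta_i)\det\nabla\zeta_i,$$
where $p_z$ denotes the base density and the sign makes $a_i$ positive at real points. These functions are holomorphic near every polydisc of radius $r$ with real center $s_0$, $\|s_0\|\le r$. They satisfy $\|\psi_i\|\le1$ and $|a_i|\le C$ there. If $\|G_i(z_i)\|\ge r$, set $a_i=0$ and $\psi_i=0$.

**Step 2: a dimension-free cutoff.** For $j\ge0$, choose a maximal $2^{j-1}r$-separated subset of
$$\{x\in\mathcal M_1\cup\mathcal M_2:\ 2^jr\le\|x\|\le2^{j+1}r\}.$$
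By (2) and a volume comparison in the latent space, it has at most $n_0=2(1+16L^2)^\ell$ points. Let $v_{jl}$ be the unit vectors pointing to them, and set
$$\Sigma=\frac1{2n_0}\sum_{j,l}2^{-j}v_{jl}v_{jl}^\top .$$
Then $\operatorname{tr}\Sigma\le1$. Each $x$ in the $j$th shell satisfies $\langle x,v_{jl}\rangle\ge2^{j-1}r$ for some $l$. Therefore
$$x^\top\Sigma x\ge r^2/(8n_0)\quad\text{for }x\in\mathcal M_1\cup\mathcal M_2,\ \|x\|\ge r. \tag{3}$$
Set $\omega=\Omega/(4\sqrt\ell)$, $\tau=\omega r^2/2$ and $\chi(x)=e^{-\tau x^\top\Sigma x}$.

**Step 3: reading off the graphs.** For $\|s_0\|\le r$ and $\|v\|\le1$, consider
$$f(x)=K(Ax-s_0)\,\chi(x)\,e^{i\langle v,x\rangle}.$$
We can write $f(x)=(\omega/\pi)^\ell\,\mathbb E[e^{-i\langle\xi,s_0\rangle}e^{i\langle t,x\rangle}]$ with $t=A^\top\xi+\xi'+v$. Here $\xi$ is the sum of a uniform vector on $[-\omega,\omega]^\ell$ and a $\mathcal N(0,2\omega I)$ vector, and $\xi'\sim\mathcal N(0,2\tau\Sigma)$, all independent. The non-Gaussian part of $t$ has norm at most $\Omega/2$. The Gaussian part has covariance of trace at most $C\Omega$. So $\mathbb P(\|t\|>\Omega)\le2e^{-c\Omega}$, and
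$$\Big|\int f\,d(p_1-p_2)\Big|\le C\varepsilon. \tag{4}$$

Next, with $b_i=a_i\cdot(\chi\circ\psi_i)$, we claim that
$$\int f\,dp_i=b_i(s_0)e^{i\langle v,\psi_i(s_0)\rangle}+O(e^{-c\Omega}). \tag{5}$$
If $\|G_i(z_i)\|\ge r$, this follows from (3). Otherwise, consider a latent point $z$ outside $\zeta_i(s_0+[-r,r]^\ell)$. If $\|G_i(z)\|\ge r$, then (3) applies. If not, (2) and injectivity give $AG_i(z)\notin s_0+[-r,r]^\ell$, so $|K(AG_i(z)-s_0)|\le\omega^\ell e^{-\omega r^2}$. Such points therefore contribute $O(e^{-c\Omega})$.

On the remaining set, change variables to $s=AG_i(z)$. Apply Lemma B.1 to $b_ie^{iv^\top\psi_i}$, which is bounded by $Ce^\tau$ on the polydisc. The error is $O(e^{\tau-\omega r^2})=O(e^{-\tau})$, proving (5).

Combine (4) and (5), first with $v=0$ and then with $v$ a unit vector along $\psi_1(s_0)-\psi_2(s_0)$. Since $|e^{i\theta}-1|\ge\theta/2$ on $[0,2]$,
$$|b_1-b_2|+b_1\|\psi_1-\psi_2\|\le C\varepsilon\quad\text{on the real ball }\|s\|\le r. \tag{6}$$

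**Step 4: local comparison.** Let $F$ be 1-Lipschitz and vanish outside the ball of radius $r_0=\Omega^{-1/2}<r$. Since $\tau r_0^2\le1$, the function $F/\chi$ is bounded and Lipschitz with absolute constants. By (2),
$$\int F\,dp_i=\int_{\|s\|<r}(F/\chi)(\psi_i(s))\,b_i(s)\,ds .$$
Thus (6) gives $|\int F\,d(p_1-p_2)|\le C\varepsilon$.

**Step 5: summation.** Return to the original coordinates, and let $F$ be 1-Lipschitz with $F(0)=0$. Cover $\mathcal K=\bigcup_iG_i(\{\|z\|\le\sqrt\Omega\})$ by at most $C\Omega^\ell$ balls $B(x_j,r_0/2)$ with $x_j\in\mathcal K$. Put
$$\theta_j(x)=\min\{1,(2-2\|x-x_j\|/r_0)_+\},\qquad \eta_j=\max_{l\le j}\theta_l-\max_{l<j}\theta_l ,$$
with an empty maximum equal to zero. The sum $\sum_j\eta_j$ lies in $[0,1]$ and equals one on $\mathcal K$. Each $F\eta_j$ is $C\Omega$-Lipschitz and vanishes outside $B(x_j,r_0)$. Also $\int_{\mathcal K^c}\|x\|\,dp_i\le Ce^{-c\Omega}$. Step 4 now gives $|\int F\,d(p_1-p_2)|\le C\Omega^{\ell+1}\varepsilon+Ce^{-c\Omega}$. Kantorovich duality completes the proof. ∎

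### B.2 Upper Bounds

**Proof of Corollary 3.3.** We first bound $\delta_\Omega$ for either class $\mathcal P\in\{\mathcal F,\mathcal G\}$. As in the oracle inequality of [7], the triangle inequality gives
$$\mathcal D(\widehat q_N*m,p*m)\le\inf_{q\in\mathcal Q_N}\mathcal D(q*m,p*m)+2\mathcal D(P_N,p*m)+N^{-1/2}.$$
The infimum is at most $CN^{-1/2}$, because $|\phi_p(t)-\phi_q(t)|\le\|t\|W_1(p,q)$. For the ordinary MMD, $\mathbb E\mathcal D^2(P_N,p*m)\le1/N$. For the max-sliced version, symmetrization and contraction [15, Lemma 6.3, Theorem 4.12], applied to $\sin$ and $\cos-1$, give
$$\mathbb E\sup_{\|v\|=1}|\phi_{P_N}(sv)-\phi_{p*m}(sv)|^2\le Cs^2\,\mathbb E\|\widetilde X\|^2/N\le Cs^2d/N .$$
In both cases $\mathbb E\mathcal D(\widehat q_N*m,p*m)\le C\sqrt{d/N}$.

The Gagliardo–Nirenberg inequality on a unit ball states that $\|f\|_\infty\le C\|f\|_2^a\|f\|_{C^j}^{1-a}$ for $j$ large enough. Every derivative of $\phi_{\widehat q_N}-\phi_p$ is uniformly bounded, since $\|G(z)\|\le L(1+\|z\|)$. Apply the inequality on unit balls inside $\{\|t\|\le\Omega\}$. In the max-sliced case apply it on each line through the origin, so that its constant is free of $d$. By Jensen's inequality,
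$$\mathbb E\,\delta_\Omega(\widehat q_N,p)\le C_a\big(d/(Nw(\Omega))\big)^{a/2}. \tag{7}$$
Theorem 3.1 gives the first claim. For the second, take $\Omega=1+C\log N$ and $a$ close to one. ∎

**Upper bounds in Theorems 3.4 and 3.5.** We may assume $N\ge d^2$. In Case A take $\Omega=c\sqrt{\log N}$ with $c$ small. Then (7) with $a=1/2$ gives $\mathbb E\delta_\Omega\le CN^{-1/16}$.

In Case B, all laws are supported in a ball of radius $R=L(1+\pi\sqrt\ell)$, and we extrapolate from low frequencies (compare [16]). On a line through the origin, replace $\phi_p-\phi_q$ by its Taylor polynomial of degree $n-1$, where $n=\lceil e^2R\Omega\rceil$. The remainder at $s$ is at most $2(eR|s|/n)^n$. By Chebyshev's extremal inequality, the maximum of the polynomial on $[-\Omega,\Omega]$ is at most $(2\Omega)^n$ times its maximum on $[-1,1]$. Hence
$$\delta_\Omega\le(2\Omega)^n\delta_1+4(2/e)^n .$$
By (7), $\mathbb E\delta_1\le CN^{-1/8}$. Take $\Omega=c\log N/\log\log N$, with $c$ so small that $(2\Omega)^n\le N^{1/16}$.

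In both cases $\mathbb E\delta_\Omega\le Ce^{-c\Omega}$. For $\mathcal F$, apply Theorem 3.1. For $\mathcal G$, use the standard bound
$$W_1\le C_d\big(\Omega^{2d+1}\delta_\Omega+\Omega^{-1}\big).$$
To obtain it, take a 1-Lipschitz $F$ with $F(0)=0$ and cut it off between radii $\Omega$ and $2\Omega$. Then convolve with a probability density having spectrum in $\{\|t\|\le\Omega\}$ and first absolute moment at most $C_d/\Omega$. Each operation costs $C_d/\Omega$. The resulting Fourier transform is supported in that ball and bounded by $C_d\Omega^{d+1}$. ∎

### B.3 Tools for the Lower Bounds

By Le Cam's two-point bound, for $p,q\in\mathcal P$,
$$\|(p-q)*\varphi_\sigma\|_1\le1/N\quad\Longrightarrow\quad\mathfrak R_N(\mathcal P)\ge W_1(p,q)/4. \tag{8}$$
Appending independent coordinates with the same law under $p$ and $q$ changes neither distance. It therefore suffices to work in one or two coordinates.

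**Lemma B.2 (Analytic changes of the base).** *Let $\epsilon\le\epsilon_0(\ell,\rho)$. Let $V$ and $u$ below be holomorphic on $\{\max_j|\operatorname{Im}z_j|<\rho+2\}$ and real at real points.*

*(a) If $\ell=1$ and $|V(z)|\le\epsilon e^{-(\operatorname{Re}z)^2}$, some map $S$ pushes $\mathcal N(0,1)$ to the law with distribution function $\Phi+V$.*

*(b) If $u$ is periodic, $|u|\le\epsilon$, and $u$ has mean zero in one coordinate for all values of the others, some map $S$ pushes the uniform law to the law with relative density $1+u$.*

*In both cases $S$ is holomorphic on $\mathcal T_\rho$, with $\|S(z)-z\|+\|\nabla S(z)-I\|_{\rm op}\le C\epsilon$.*

*Proof.* (a) Let $|\operatorname{Im}z|<\rho+1$ and $x=\operatorname{Re}z$. For $|h|\le1/(4+4|z|)$,
$$|\Phi(z+h)-\Phi(z)|=\Big|h\,\Phi'(z)\int_0^1e^{-zhs-h^2s^2/2}ds\Big|\ge c|h|e^{-x^2/2},$$
while $|V(z+h)|\le2\epsilon e^{-x^2}$. By Rouché's theorem, the equation $(\Phi+V)(z+h)=\Phi(z)$ has exactly one root $h(z)$ in this disc, and $|h(z)|\le C\epsilon$. The root is simple and unique, so it is holomorphic in $z$ and real for real $z$. Cauchy's estimate bounds $h'$ on $\mathcal T_\rho$. The increasing map $S=z+h$ has the required pushforward.

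(b) Suppose the coordinate is $z_1$. Then $V(z)=\int_0^{z_1}u$ is periodic and $O(\epsilon)$. As before, $h+V(z+he_1)=0$ has a unique root in $|h|<1$. This root is periodic, holomorphic and $O(\epsilon)$. The map $S=z+he_1$ inverts $z\mapsto z+V(z)e_1$, whose Jacobian determinant is $1+u$. ∎

**Lemma B.3 (Perturbations hidden by the noise).**

*(a) Let $\Psi(x)=e^{-Ax^2}\phi(x)$, where $A>0$ is a constant and $\phi$ is the characteristic function of a law on $\{|t|\ge T\}$. Then $\|\Psi'*\varphi_\sigma\|_1\le Ce^{-cT^2}$.*

*(b) A compactly supported signed measure $\Delta$ satisfies*
$$\|\Delta*\varphi_\sigma\|_1^2\le\sum_{n\ge0}\frac{\|\int x^{\otimes n}d\Delta\|^2}{\sigma^{2n}n!}.$$

*Proof.* (a) Gaussian integration gives $\|e^{-Ax^2+itx}*\varphi_{\sigma/\sqrt2}\|_1=Ce^{-ct^2}$. Average over $t$ and convolve with $\varphi'_{\sigma/\sqrt2}$.

(b) By Cauchy–Schwarz, the left side is at most $\int(\Delta*\varphi_\sigma)^2/\varphi_\sigma=\iint e^{\langle x,x'\rangle/\sigma^2}d\Delta\,d\Delta$. Expand the exponential. ∎

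### B.4 Lower Bounds in Theorem 3.4

**Case A.** Apply Lemma B.2(a) to $V(z)=\epsilon e^{-(\rho+2)T}e^{-z^2}\cos Tz$, with $\epsilon$ a small constant. The generators $(z_1,\dots,z_\ell,0)$ and $(S(z_1),z_2,\dots,z_\ell,0)$ define laws in $\mathcal F$. Their distance is $\int|V|\ge ce^{-(\rho+2)T}$. By Lemma B.3(a), (8) applies with $T=C\sqrt{\log N}$.

**Case B.** Let $G(z)=(\cos z_1,\sin z_1,\dots,\cos z_\ell,\sin z_\ell,0)$. Apply Lemma B.2(b) to $u=\epsilon e^{-(\rho+2)T}\cos Tz_1$, with $T$ an integer. Both $G$ and $G\circ S$ define laws in $\mathcal F$. Their first two coordinates have the same moments below order $T$. By Lemma B.3(b), (8) applies with $T=\lceil C\log N/\log\log N\rceil$. The function $\operatorname{Re}(x_1+ix_2)^T/T$ is 1-Lipschitz on the unit disc and gives $W_1\ge\epsilon e^{-(\rho+2)T}/(2T)$. ∎

### B.5 Lower Bound in Theorem 3.5, Case A

In B.4, an oscillation of frequency $T$ needed amplitude $e^{-CT}$ to remain analytic. A cubic generator removes this cost.

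**The oscillation.** Following [17], let $a_j$ be proportional to $j^{-5/4}$ with $\sum_ja_j=1$, and put
$$\psi(w)=\cos(2w)\prod_{j\ge1}\frac{\sin a_jw}{a_jw}.$$
This is the characteristic function of a law on $\{1\le|t|\le3\}$. We have $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$, and at least $c|w|^{4/5}-1$ indices satisfy $a_j|w|\ge e$. Therefore
$$|\psi(w)|\le\exp\big(1+3|\operatorname{Im}w|-c|w|^{4/5}\big),\qquad w\in\mathbb C. \tag{9}$$

**The generator.** For large $T$, let
$$g(z)=\frac zT+\frac{z^3}{T+z^2},\qquad g'(z)=\frac1T+\frac{z^2(3T+z^2)}{(T+z^2)^2}.$$
This is an increasing bijection of $\mathbb R$. On the strip $|\operatorname{Im}z|\le\rho+2$, with $x=\operatorname{Re}z$, we have $|T+z^2|\ge(T+x^2)/2$. It follows that
$$|g'(z)|+|g(z)-g(x)|\le C\min\{1,(1+x^2)/T\}. \tag{10}$$

Set $\Psi(w)=e^{-Aw^2}\psi(Tw)$. By (9), (10) and subadditivity of $s\mapsto s^{4/5}$, on the strip
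$$\log|\Psi(g(z))|\le C_1(1+x^2)-c|Tg(x)|^{4/5}-\tfrac A2g(x)^2+CA,$$
where $C_1$ does not depend on $A$ or $T$. Choose $A=8(C_1+1)$.

- If $|x|\le\sqrt T$, then $|Tg(x)|\ge|x|^3/2$. The second term is at most $-c|x|^{12/5}$, which dominates any multiple of $x^2$.
- If $|x|\ge\sqrt T$, then $|g(x)|\ge|x|/2$. The third term is at most $-(C_1+1)x^2$.

Hence $|\Psi(g(z))|\le Ce^{-x^2}$ on the strip, uniformly in $T$.

**The two laws.** Apply Lemma B.2(a) to $V=\epsilon\,\Psi\circ g$, with $\epsilon$ a small constant. By (10), $g$ and $g\circ S$ generate laws $p,q\in\mathcal G$. Their distribution functions differ by exactly $\epsilon\Psi$. Since $\psi(0)=1$,
$$W_1(p,q)=\epsilon\int|\Psi|\ge c/T .$$
By Lemma B.3(a), (8) applies with $T=C\sqrt{\log N}$, which proves the bound. Both generators have derivative at least $1/(2T)$ on $\mathbb R$. Appending $z_2,\dots,z_\ell$ gives the first claim of Remark 3.6. ∎

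### B.6 Lower Bound in Theorem 3.5, Case B

We first build a perturbation with many negligible moments, which is analytic only on a very thin strip. We then use the second latent variable to replace it by one that is analytic on a fixed strip and has exactly the same pushforward.

Let $D$ be a large integer, $B=\rho+3$ and $H=\lceil48+4B\rceil D$. On $\mathbb T^2$, with coordinates $(x,y)$, put
$$\xi=x-Hy,\qquad a(\xi)=2+\cos\xi,\qquad b(y)=e^{D(\cos y-1)},\qquad g=\tfrac13a(\xi)b(y).$$
Under the uniform law, $\xi$ and $y$ are independent and uniform. Also $e^{-2D}/3\le g\le1$.

**Step 1: a Stieltjes perturbation.** Let $h(t)=e^{-\cosh(t/4)}$ and $f(t)=\big(h(t+i\pi)-h(t-i\pi)\big)/(2i)$. Since $\cos((\pi+1)/4)>1/2$,
$$|f(t)|\le\exp\big(-\tfrac12\cosh(\operatorname{Re}t/4)\big)\quad\text{for }|\operatorname{Im}t|\le1 .$$
Shifting contours gives, for real $\alpha$,
$$\int_{\mathbb R}e^{\alpha t}f(t)\,dt=-\sin(\pi\alpha)\int_{\mathbb R}e^{\alpha t}h(t)\,dt. \tag{11}$$
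Define the real function
$$R(y)=\pi D\sin y\,\tanh\!\big(\sinh(\tfrac D4\sin y)\big)\,f(D\cos y).$$
The function $\tanh\circ\sinh$ is holomorphic and bounded on $|\operatorname{Im}w|\le1/4$. So $R$ is holomorphic and $O(D)$ on $|\operatorname{Im}y|\le1/(2D)$, and its Fourier coefficients satisfy
$$|\widehat R_j|\le CDe^{-|j|/(2D)}. \tag{12}$$

Write $\eta=\exp(-ce^{D/8})$. At each real $y$, either $|\sin y|$ or $|\cos y|$ is at least $1/2$. Hence $R(y)=\pi D|\sin y|f(D\cos y)+O(\eta)$. Substituting $t=D\cos y$, we find for $0\le\alpha\le e^{D/8}$ that
$$\mathbb E[R\,b^\alpha]=\int_{-D}^De^{\alpha(t-D)}f(t)\,dt+O(\eta)=\int_{\mathbb R}e^{\alpha(t-D)}f(t)\,dt+O(\eta).$$
The last step holds because the tails are at most $2\int_0^\infty\exp(\alpha s-\frac14e^{(D+s)/4})\,ds=O(\eta)$.

Subtract from $R$ its mean, which is $O(\eta)$ by (11). By (11) and independence,
$$\mathbb ER=0,\qquad|\mathbb E[Rg^n]|\le C\eta\ \text{ for integers }0\le n\le e^{D/8},\qquad|\mathbb E[R\sqrt g]|\ge ce^{-D/2}. \tag{13}$$

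**Step 2: widening the strip.** Write $u_1\equiv u_2$ if $\mathbb E[(u_1-u_2)F(g)]=0$ for every smooth $F$. We reduce $R$ modulo this relation, in the manner of the classical reduction of period integrals modulo exact forms.

In the coordinates $(\xi,y)$, the vector field
$$Y=-D\sin y\,\partial_\xi+\frac{\sin\xi}{a(\xi)}\,\partial_y$$
is divergence free and satisfies $Yg=0$. Thus $Yv\equiv0$ for every smooth $v$. Let $e_{n,j}=e^{i(n\xi+jy)}$ and take $v=a\,e_{n+1,j}$. For $n\ge0$ and $j\ge1$ this gives
$$e_{n,j}\equiv e_{n+2,j}-\frac{2D}{j}\,\sin y\;\partial_\xi\big(a\,e_{n+1,j}\big). \tag{14}$$
The last term is a combination of modes $e_{n',j\pm1}$ with $n\le n'\le n+2$. The absolute values of its coefficients sum to $6D(n+1)/j$.

Give the mode $(n,j)$ the weight $2^{-n}e^{Bj/H}$, and measure Fourier series in the corresponding weighted $\ell^1$ norm. Call a mode *active* if $j>H(n+1)$. For an active mode, the norm of the right side of (14) is at most
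$$\frac14+\frac{6D}He^{B/H}\le\frac12$$
times the norm of the left side.

Start from $2\sum_{j\ge1}\widehat R_je_{0,j}$, whose real part is $R$. Its norm is at most $CD^2$, by (12) and $B/H\le1/(4D)$. Apply (14) to all active modes, and repeat. Each round at least halves the norm of the active part and does not increase the total norm. The process therefore converges in norm to a series $u_*$ of inactive modes, of norm at most $CD^2$.

Every mode that occurs has $n\ge0$ and $j\ge H(n-1)$, so its weight is at least $e^{-B}e^{(\rho+2)n}$. In particular the convergence is uniform on $\mathbb T^2$, and $\operatorname{Re}u_*\equiv R$. The inactive modes that occur satisfy $|j-Hn|\le H$. In the original coordinates they equal $e^{i(nx+(j-Hn)y)}$, which is at most $e^{(\rho+2)(n+H)}$ in modulus on $|\operatorname{Im}x|,|\operatorname{Im}y|\le\rho+2$.

Consequently $u(z)=\frac12\big(u_*(z)+\overline{u_*(\bar z)}\big)$, with $z=(x,y)$, is real on $\mathbb T^2$ and holomorphic on this fixed strip. It satisfies
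$$u\equiv R,\qquad|u|\le e^{CD}.$$

**Step 3: the two laws.** On the same strip, $|g|+\|\nabla g\|\le e^{CD}$. Let $\kappa=e^{-C_0D}$ with $C_0$ large. Let $\bar u(y)$ be the average of $u$ over $x$, which has mean zero because $\mathbb Eu=\mathbb ER=0$.

Lemma B.2(b) gives maps $S_1,S_2$ producing the densities $1-\kappa\bar u$ and $1+\kappa(u-\bar u)$. The generators $\kappa g\circ S_1$ and $\kappa g\circ S_2$ define laws $p,q\in\mathcal G$ on $[\kappa e^{-2D}/3,\kappa]$. For smooth $F$,
$$\int F\,d(q-p)=\kappa\,\mathbb E[R\,F(\kappa g)].$$
The function $\sqrt w$ is $e^D\kappa^{-1/2}$-Lipschitz on that interval, so (13) gives $W_1(p,q)\ge e^{-CD}$. By (13) and Lemma B.3(b),
$$\|(p-q)*\varphi_\sigma\|_1\le C\exp(-ce^{D/8}).$$
Take $D=\lceil8\log\log N+C\rceil$. Then (8) applies and yields $\mathfrak R_N(\mathcal G)\ge(\log N)^{-C}$. ∎

## Appendix C. Verification of Model Classes

**Membership.** On $|\operatorname{Im}w|\le\pi/4$ we have $|\tanh'w|\le2$, and hence $|\operatorname{Im}\tanh w|\le2|\operatorname{Im}w|$. Consider a network with $J$ layers whose spectral norms are at most $s$, where $s\ge1$. By induction over the layers, it is holomorphic on the tube of radius $\frac\pi4(2s)^{-J}$, with Jacobian norm at most $(2s)^J$. The same induction applies to residual blocks. A block $x\mapsto x+F(x)$ with $\operatorname{Lip}(F)\le\theta<1$ multiplies distances by at least $1-\theta$, which gives (1).

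**Proof of Corollary 3.7.** Carry out B.5 with $4\rho$ in place of $\rho$, and let $G$ be either generator. Put $\lambda=\pi/(4\rho)$. For real $z$, integrate $\lambda^2G(w)/\sinh^2(\lambda(w-z))$ around the strip $|\operatorname{Im}w|\le2\rho$. The residue theorem gives
$$G'(z)=\int_{\mathbb R}\gamma(b)\operatorname{sech}^2(\lambda(z-b))\,db,\qquad\gamma(b)=\frac{\lambda^2}{2\pi i}\big(G(b+2i\rho)-G(b-2i\rho)\big).$$
The function $\gamma$ is real on $\mathbb R$, and it is bounded and holomorphic on $|\operatorname{Im}b|\le\rho$. The integrand decays exponentially on that strip, with bounded integrals along horizontal lines. So the trapezoidal rule with step $h$ has error $O(e^{-2\pi\rho/h})$, uniformly in real $z$ [18, Theorem 5.1].

Take $M=C\log N$ and $h=1/M$, and keep the $O(M^2)$ nodes with $|b|\le2M$. The resulting sum approximates $G'$ within $N^{-3}$ on $[-M,M]$. It is bounded by a constant on $\mathcal T_\rho$. Its antiderivative $\widetilde G$ with $\widetilde G(0)=G(0)$ is a tanh network with one hidden layer, and it generates a law in $\mathcal G$.

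Finally, $\mathbb E|\widetilde G(Z)-G(Z)|\le CN^{-3}$. The two distances in (8) therefore change by $O(N^{-3})$, and the lower bound persists after enlarging the constant in $T$. ∎
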